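# THE CRITICAL DIMENSION FOR GENERIC CONTINUITY OF THE SOLUTION SETS TO PARAMONOTONE VARIATIONAL INEQUALITIES WITH APPLICATIONS TO TRAFFIC NETWORK PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multivalued paramonotone variational inequalities in $R^n$ whose constraint set depends on a vector $b\in R^k$ and has a compact convex graph. Suppose that $b$ ranges over a set of packing dimension less than $k/(k-1)$ on which a constraint qualification holds. We prove that almost every constant perturbation of the operator makes the solution unique and continuous at all points of this set at once. For $k\ge3$ the number $k/(k-1)$ cannot be increased. The proof rests on an entropy inequality, which also gives a sharp bound for the dimension of the exceptional perturbations. As an application we treat traffic networks with $l\ge3$ origin-destination pairs, paramonotone costs and flow-independent demands. We determine, except for one endpoint, how regular the demand must be for almost every toll to make the equilibrium continuous. With one parameter the critical Hölder exponent is $1-1/l$. With two parameters $C^{1,1}$ suffices and $C^{1,\alpha}$, $\alpha<1$, does not.

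**Key words.** variational inequalities, lower semicontinuity, Hölder continuity, paramonotonicity, generic stability, packing dimension, entropy, traffic network problems

## 1. Introduction

The solution set of a parametric variational problem is upper semicontinuous under mild assumptions. Lower semicontinuity, which says that no solution disappears under a small perturbation, is harder to obtain. Anh and Khanh [1] gave sufficient conditions for both properties for quasivariational inclusions. They noted (Remark 5.1) that their general lower semicontinuity results do not apply to traffic networks. Their substitutes, Corollaries 5.8 and 5.9, place assumptions on the unknown equilibrium set, and these assumptions force it to be a singleton. Other continuity results for static and time-dependent networks assume strictly or strongly monotone costs, see [3] and [6, Remark 2].

We ask whether such assumptions can be replaced by a generic, arbitrarily small constant added to the costs. For one fixed value of the parameter this follows from the almost everywhere single-valuedness of monotone operators [20]. Other genericity theorems give stability at most values of the parameter [7, 9]. Here one perturbation must serve for *every* value of the parameter, as one toll must serve for a whole day of varying demand. The usual second-order regularity conditions are not generic in this sense [11].

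The closest earlier work belongs to convex geometry. Ewald, Larman and Rogers [8], and Larman and Rogers [12], bounded the set of directions of segments on a convex surface. Pavlica and Zajíček proved a Morse-Sard theorem for differences of convex functions in the plane [15]. They also related such functions to directions of segments and studied directions parallel to a fixed subspace [16]. For convex programs with affinely varying right-hand sides, the contrast between two and three parameters that appears below belongs to this circle of ideas, and we claim no novelty for it.

In [1], however, the demand is only assumed to be continuous in the parameter, so its range can be any compact set. Our main purpose is to find how large this range may be. The answer is the dimension $k/(k-1)$, where $k$ is the number of varying constraint data. It cannot be guessed from smooth examples. For $k=3$, a generic perturbation removes the discontinuities from any given smooth surface, but it need not remove them from a set of dimension slightly above $3/2$.

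The paper is organized as follows. The rest of this section contains the problem and some standard facts. Section 2 proves the entropy inequality. Section 3 deals with lower semicontinuity and Section 4 with Hölder continuity. In Section 5 we treat convex programs and traffic networks, and construct the examples showing sharpness.

Let $C\subseteq R^k\times R^n$ be nonempty, compact and convex. Put
$$K(b)=\{x\mid (b,x)\in C\},\qquad A=\bigcup_bK(b).$$
Let $T:A\to2^{R^n}$ be upper semicontinuous (usc) with nonempty compact convex values. For $b\in{\rm dom}K$ and $y\in R^n$ our problem is

(VI) Find $x\in K(b)$ and $t\in T(x)$ such that $\langle t+y,x'-x\rangle\ge0$ for all $x'\in K(b)$.

By the minimax theorem this is the weak form (r = w) of [1]. Let $S(b,y)$ be the set of solutions $x$. Our constraint qualification is $b\in B$, where
$$B={\rm dom}K\ \text{ if $C$ is a polytope},\qquad B={\rm ri}({\rm dom}K)\ \text{ otherwise}.$$
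The setting includes the following cases.

(a) If $T=\partial f$ with $f:R^n\to R$ convex, then $S(b,y)$ is the set of minimizers of $f+\langle y,\cdot\rangle$ on $K(b)$.

(b) If $C=\{(\phi F,F)\mid F\in A\}$, with $A$ a box and $\phi$ an incidence matrix, we get the traffic problem of Section 5.2, with demand $b$ and toll $y$.

(c) If $b=(\rho,\varepsilon)$ and $K(b)=\{F\in A\mid |\phi F-\rho|\le\varepsilon\}$ for $0\le\varepsilon\le\bar\varepsilon$, we get the model with tolerances of [1], with $\rho$ and $\varepsilon$ independent of the flow.

In the next two definitions $t_i\in T(x_i)$. A monotone $T$ is *paramonotone* if $\langle t_1-t_2,x_1-x_2\rangle=0$ implies $t_1\in T(x_2)$, see [10]. It is *angle-bounded* [5] if, for some $\sigma\ge1$, one always has
$$\langle t_1-t_2,x_2-x_3\rangle\le\sigma\langle t_1-t_3,x_1-x_3\rangle .$$
Subdifferentials of convex functions have both properties, with $\sigma=1$.

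**Proposition 1.1.**

(i) *$S(b,y)$ is nonempty and compact for $b\in{\rm dom}K$.*

(ii) *If $b\in B$, then $S$ is closed and usc at $(b,y)$. If moreover $S(b,y)$ is a singleton, then $S$ is also lower semicontinuous (lsc) there.*

(iii) *If $b\in B$, every solution $(x,t)$ has a multiplier $\pi\in R^k$, that is,*
$$\langle t+y,x'-x\rangle\ge\langle\pi,b'-b\rangle\quad\text{for all }(b',x')\in C.\tag{1.1}$$
*The multipliers can be chosen bounded when $(b,y)$ ranges over a compact subset of $B\times R^n$.*

*Proof.* Part (i) follows from Kakutani's theorem. The mapping $K$ is continuous on $B$ relative to ${\rm dom}K$, and it is Lipschitz on ${\rm dom}K$ if $C$ is a polytope [17, 5.9 and 9.35]. Passing to the limit in (VI) gives (ii).

For (iii), take a subgradient at $b$ of the convex function $b'\mapsto\min_{K(b')}\langle t+y,\cdot\rangle$. This function is bounded by a fixed multiple of $|t+y|$, and so is its Lipschitz constant if $C$ is a polytope. In both cases the subgradients of least norm are bounded as claimed. □

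For $E\subseteq B$ define the set of *exceptional perturbations*
$$\mathcal N(E)=\{y\in R^n\mid S(b,y)\text{ has more than one point for some }b\in E\}.$$
If $y\notin\mathcal N(E)$, then $S$ is continuous at $(b,y)$ for every $b\in E$.

We write $\dim_H$ and $\dim_P$ for Hausdorff and packing dimension. A bounded set has *covering exponent $d$* if it can be covered by $O(r^{-d})$ balls of radius $r$ as $r\to0$. If $\dim_PE<d$, then $E$ lies in a countable union of compact sets with covering exponent $d$ [13, Chapter 5].

## 2. Functions controlled by a product of two distances

Let $E\subseteq R^k$ be bounded with covering exponent $d>0$, let $R>0$, and put
$$\theta=\frac{dk}{d+k},\qquad\text{that is,}\qquad \frac1\theta=\frac1d+\frac1k .$$

**Definition 2.1.** A set $\Omega$ of triples $(b,\pi,g)\in E\times R^k\times R$ with $|\pi|\le R$ is *admissible* if any two of its elements satisfy
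$$|g-\tilde g|\le|b-\tilde b|\,|\pi-\tilde\pi|.\tag{2.1}$$
We denote by $g(\Omega)$ the set of its last coordinates.

**Proposition 2.1.** *Let $\Omega$ be admissible.*

(i) *If $\Omega$ is compact, then $\dim_Hg(\Omega)\le\theta$.*

(ii) *For each $\theta'>\theta$ there is a constant $c_0$, independent of $\Omega$, such that every $\varepsilon$-separated subset of $g(\Omega)$ has at most $c_0\varepsilon^{-\sqrt{\theta'}}$ points, for $0<\varepsilon\le1$.*

Counting products of balls at a single pair of scales gives only the bound $\min\{d,k\}$, which says nothing when $d\ge1$. We use all pairs of scales together. The idea is that (2.1) forces $b$ and $\pi$ to share information.

After translating and rescaling the three coordinates, we may assume that $b,\pi\in[0,1)^k$. For an integer $\beta\ge2$, let $H$ and $I$ denote Shannon entropy and mutual information with logarithms to base $\beta$.

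**Lemma 2.1.** *For each $\theta'>\theta$ there are $\beta$ and $c_1$, independent of $\Omega$, such that every random element $(b,\pi,g)$ of $\Omega$ satisfies*
$$\sum_{m=1}^LH(\lfloor\beta^mg\rfloor)\le\frac{\theta'}2L^2+c_1L\qquad(L=1,2,\dots).$$

*Proof.* Choose $\beta$ with $c:=\log_\beta(k+2)\le\theta'-\theta$. For integers $u,v\ge0$, let $X_u$ be the $\beta$-adic cube of side $\beta^{-u}$ containing $b$, and let $Z_v$ be the one of side $\beta^{-v}$ containing $\pi$. Put $Y_m=\lfloor\beta^mg\rfloor$. Then $X_0$ and $Z_0$ are constant, and
$$H(X_u)\le du+O(1),\qquad H(Z_v)\le kv.\tag{2.2}$$
By (2.1), the pair $(X_u,Z_v)$ confines $g$ to an interval of length $k\beta^{-u-v}$. Hence
$$H(Y_m\mid X_u,Z_{m-u})\le c\qquad(0\le u\le m).\tag{2.3}$$
Define
$$\nu(u,v)=I(X_{u+1};Z_{v+1}\mid X_u,Z_v)=H(X_{u+1}\mid X_u,Z_v)-H(X_{u+1}\mid X_u,Z_{v+1})\ge0,$$
and let $\nu_m=\sum_{u+v<m}\nu(u,v)$.

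We first bound $\nu_m$ from below. Summing over $v$ and then using the chain rule in $u$, we obtain
$$\nu_m=H(X_m)-\sum_{u<m}H(X_{u+1}\mid X_u,Z_{m-u}).$$
By (2.3),
$$H(X_{u+1}\mid X_u,Z_{m-u})\le c+H(X_{u+1}\mid X_u,Z_{m-u},Y_m)\le c+H(X_{u+1}\mid X_u,Y_m).$$
The last entropies add up, over $u<m$, to $H(X_m\mid Y_m)$. Using (2.3) once more, with $u=m$, we get
$$\nu_m\ge I(X_m;Y_m)-mc\ge H(Y_m)-(m+1)c.\tag{2.4}$$

For the upper bound, the same telescoping and its symmetric version give
$$\sum_{u<U}\sum_{v\ge0}\nu(u,v)\le H(X_U),\qquad\sum_{v<V}\sum_{u\ge0}\nu(u,v)\le H(Z_V).$$
Write $L=L_1+L_2$ with $L_1=\lfloor kL/(d+k)\rfloor$. Since $(L-u-v)_+\le(L_1-u)_++(L_2-v)_+$,
$$\sum_{m=1}^L\nu_m=\sum_{u,v}(L-u-v)_+\,\nu(u,v)\le\sum_{U=1}^{L_1}H(X_U)+\sum_{V=1}^{L_2}H(Z_V).$$
By (2.2) the right-hand side is at most
$$\tfrac12(dL_1^2+kL_2^2)+O(L)=\tfrac12\theta L^2+O(L).$$
Summing (2.4) over $m$ completes the proof. □

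**Remark 2.1.** The conditioning on $Y_m$, a quantity recoverable from each of several sets of data, follows the pattern of converse proofs in multilevel diversity coding [19].

*Proof of Proposition 2.1.* (i) Let $0<s<\dim_Hg(\Omega)$. Frostman's lemma [13, Theorem 8.8] gives a probability measure on $g(\Omega)$ under which intervals of length $r$ have mass $O(r^s)$. Lift it to the compact set $\Omega$ by a Borel section. Then $H(Y_m)\ge sm-O(1)$, and Lemma 2.1 yields $s\le\theta'$ for every $\theta'>\theta$.

(ii) Take the uniform distribution on $N$ elements of $\Omega$ whose values of $g$ are $\varepsilon$-separated. Put $p=\log_\beta N$ and $L=\lfloor\log_\beta(1/\varepsilon)\rfloor+1$. As $g(\Omega)$ has diameter at most $k$, we have $p\le L+O(1)$. For $m\le L$, each value of $Y_m$ is taken at most $\beta^{L-m}$ times. So $H(Y_m)\ge(p-L+m)_+$, and these terms add up to at least $p^2/2-O(L)$. Lemma 2.1 gives $p^2\le\theta'L^2+O(L)$. Hence $p\le\sqrt{\theta'}L+O(1)$. □

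## 3. Lower semicontinuity of the solution sets

The link between (VI) and (2.1) is the following inequality.

**Lemma 3.1.** *Let $x\in S(b,y)$, $x'\in S(b',y)$ and $\tilde x\in S(\tilde b,\tilde y)$ have multipliers $\pi,\pi',\tilde\pi$. If $T$ is angle-bounded, then*
$$\langle y-\tilde y,x'-\tilde x\rangle\le\langle\pi-\tilde\pi,b'-\tilde b\rangle+\sigma\langle\pi-\pi',b-b'\rangle.\tag{3.1}$$
*If $T$ is paramonotone and $b'=b$, then (3.1) holds without its last term.*

*Proof.* Let $t,t',\tilde t$ be the corresponding values of $T$. Put $z=(b,x)$ and $\xi=(\pi,-t-y)$, and define $z',\xi',\tilde z,\tilde\xi$ likewise. By (1.1), each of $\xi,\xi',\tilde\xi$ is normal to $C$ at the corresponding point. Therefore
$$\langle\xi-\tilde\xi,\tilde z-z'\rangle=\langle\xi,\tilde z-z\rangle+\langle\xi,z-z'\rangle+\langle\tilde\xi,z'-\tilde z\rangle\le\langle\xi-\xi',z-z'\rangle.\tag{3.2}$$
We also have the identities
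$$\langle y-\tilde y,x'-\tilde x\rangle-\langle\pi-\tilde\pi,b'-\tilde b\rangle=\langle\xi-\tilde\xi,\tilde z-z'\rangle+\langle t-\tilde t,\tilde x-x'\rangle,\tag{3.3}$$
$$\langle\pi-\pi',b-b'\rangle=\langle\xi-\xi',z-z'\rangle+\langle t-t',x-x'\rangle.\tag{3.4}$$
Both terms on the right of (3.4) are nonnegative. So (3.2) and angle-boundedness give (3.1).

If $b'=b$, both of these terms vanish. Paramonotonicity then gives $t\in T(x')$, whence $\langle t-\tilde t,\tilde x-x'\rangle\le0$. By (3.2), the right-hand side of (3.3) is nonpositive. □

Now let $T$ be paramonotone and let $E'\subseteq{\rm dom}K$ be compact. Fix $R>0$ and two disjoint closed balls $O,O'\subseteq R^n$. Let $G$ be the set of triples $(y,b,\pi)$, with $|y|\le R$ and $b\in E'$, for which there exist

- a point $x\in S(b,y)\cap O$ with multiplier $\pi$, where $|\pi|\le R$, and
- a point $x'\in S(b,y)\cap O'$ with a multiplier of norm at most $R$.

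Condition (1.1) is preserved under limits and implies (VI). Hence $G$ is compact, and so is its projection $G_0$ to the $y$-space. By Proposition 1.1(iii), countably many such sets $G_0$ cover $\mathcal N(E'\cap B)$.

Call a unit vector $e$ *separating* if
$$\eta:=\min\{\langle e,x'-x\rangle\mid x\in O,\ x'\in O'\}>0.$$
Separating vectors form a nonempty open subset of the sphere. If two elements of $G$ satisfy $y-\tilde y=\tau e$ with $e$ separating, then
$$\eta|\tau|\le\langle\pi-\tilde\pi,b-\tilde b\rangle.\tag{3.5}$$
Indeed, by symmetry we may assume $\tau\ge0$. Then we apply Lemma 3.1 with $x'\in O'$ taken from the first element and $\tilde x\in O$ from the second.

**Theorem 3.1.** *Assume that $T$ is paramonotone, $E\subseteq B$ and $\dim_PE\le d$. Then*
$$\dim_H\mathcal N(E)\le n-1+\frac{dk}{d+k}.\tag{3.6}$$
*In particular, if $(k-1)d<k$, then for almost every $y$ the mapping $S(\cdot,y)$ is single-valued, usc and lsc at every point of $E$.*

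*Proof.* We may assume $dk/(d+k)<1$. Take $d'>d$ such that $\theta:=d'k/(d'+k)<1$. Cover $E$ by countably many compact sets $E'\subseteq{\rm dom}K$ with covering exponent $d'$. It suffices to prove $\dim_HG_0\le n-1+\theta$ for each associated set $G_0$, and then let $d'\downarrow d$.

Consider a line $y_0+Re$ with $e$ separating. By (3.5), the compact set
$$\{(b,\pi,\eta\tau)\mid(y_0+\tau e,b,\pi)\in G\}$$
is admissible. By Proposition 2.1(i), the line meets $G_0$ in a set of dimension at most $\theta$. This settles the case $n=1$.

For $n\ge2$ we use the Marstrand-Mattila slicing theorem [13, Chapter 10]. If a compact subset of $R^n$ has Hausdorff dimension greater than $n-1+\theta$, then in almost every direction some line meets it in a set of dimension greater than $\theta$. The separating directions have positive measure, so $\dim_HG_0\le n-1+\theta$. □

Example 5.1 shows that (3.6) is sharp. Smooth surfaces behave better than general sets of the same dimension, because on them only two components of the multiplier matter.

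**Theorem 3.2.** *Assume that $T$ is paramonotone. Then $\mathcal N(E)$ has measure zero in each of the following cases:*

(i) *$k\le2$ and $E=B$;*

(ii) *$E=\rho([0,1]^2)\subseteq B$, where $\rho$ has a Lipschitz derivative.*

*Proof.* We use the following known fact. If a real function $g$ on a bounded subset of $R^2$ satisfies $|g(q)-g(\tilde q)|\le c|q-\tilde q|^2$, then its range has measure zero. Indeed, by Whitney's extension theorem $g$ extends to a $C^{1,1}$ function whose gradient vanishes on the set. The critical values of a $C^{1,1}$ function on $R^2$ form a null set [4].

It suffices to prove that each $G_0$ is null, with $E'={\rm dom}K$ in case (i) and $E'=E$ in case (ii). By Fubini's theorem we may work on a line with separating direction.

In case (i) use Minty's coordinate $q=b+\pi$ [14]. By (3.5), $\eta|\tau|\le|q-\tilde q|^2/4$. So the position on the line is a function of $q$ to which the fact applies.

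In case (ii), let $\ell$ be a Lipschitz constant of $\rho'$. For each element of $G$ choose $\lambda$ with $b=\rho(\lambda)$, and put $p=\rho'(\lambda)^\top\pi+R\ell\lambda$. Taylor's formula gives
$$\langle\pi,b-\tilde b\rangle\le\langle\rho'(\lambda)^\top\pi,\lambda-\tilde\lambda\rangle+\tfrac12R\ell|\lambda-\tilde\lambda|^2 .$$
Adding the symmetric inequality, we get $\langle\pi-\tilde\pi,b-\tilde b\rangle\le\langle p-\tilde p,\lambda-\tilde\lambda\rangle$. We conclude as before, with $q=\lambda+p\in R^2$. □

The following example shows that monotonicity cannot replace paramonotonicity.

**Example 3.1.** Let $K(b)=\{x\in[0,2]^2\mid x_1+x_2=b\}$ and $T(x)=(1+x_2,\,2-x_1)$. Then $T$ is monotone, and $T_1-T_2=b-1$ on $K(b)$. For every small $y$, the solution jumps from $(b,0)$ to $(0,b)$ as $b$ passes $1+y_2-y_1$.

## 4. Hölder continuity of the solution sets

For angle-bounded operators, the same critical dimension gives a Hölder estimate. No strong monotonicity is needed.

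**Theorem 4.1.** *Assume that $T$ is angle-bounded, that $E\subseteq B$ is compact with covering exponent $d>0$, and that $\theta=dk/(d+k)<1$. Let $0<\gamma<(1-\sqrt\theta)/2$. Then for almost every $y$ there is $c_y$ such that*
$$|x-x'|\le c_y|b-b'|^\gamma$$
*for all $b\in E$, $b'\in{\rm dom}K$, $x\in S(b,y)$ and $x'\in S(b',y)$.*

*Proof.* Choose $\theta'>\theta$ with $2\gamma<1-\sqrt{\theta'}$, and restrict $y$ to a compact cube. For small $\delta_0$, the points of ${\rm dom}K$ within distance $\delta_0$ of $E$ form a compact subset of $B$. Choose multipliers there of norm at most $R$.

Let $\delta\le\delta_0$ be small and put $\eta=\delta^\gamma$. Let $e$ be a coordinate vector or its negative, and let $a$ be real. Denote by $J(e,a)$ the compact set of those $y$ in the cube for which there are $b,b',x,x'$ as in the statement with
$$|b-b'|\le\delta,\qquad\langle e,x\rangle\le a,\qquad\langle e,x'\rangle\ge a+\eta .$$
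Fix such data, with their multipliers, for each $y\in J(e,a)$. If $y-\tilde y=\tau e$, then (3.1), applied in the order for which $\tau\ge0$, gives
$$\eta|\tau|\le|b-\tilde b|\,|\pi-\tilde\pi|+c_2\delta,\qquad c_2=2R(1+\sigma).$$

On a line $y_0+Re$, take a maximal $(2c_2\delta/\eta)$-separated set of points $y_0+\tau e$ of $J(e,a)$. The corresponding triples $(b,\pi,\eta\tau/2)$ form an admissible set, and their last coordinates are $c_2\delta$-separated. By Proposition 2.1(ii) there are $O(\delta^{-\sqrt{\theta'}})$ of them. By maximality and Fubini's theorem, $J(e,a)$ has measure $O(\delta^{1-\sqrt{\theta'}}/\eta)$, uniformly in $a$.

If $|b-b'|\le\delta$ and $|x-x'|_\infty\ge2\eta$, then $y\in J(e,a)$ for some $e$ and one of $O(1/\eta)$ integer multiples $a$ of $\eta$. So these $y$ form a set of measure $O(\delta^{1-\sqrt{\theta'}-2\gamma})$. The bounds are summable over $\delta=2^{-m}$.

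By the Borel-Cantelli lemma, for almost every $y$ and all large $m$, the inequality $|b-b'|\le2^{-m}$ implies $|x-x'|_\infty<2^{1-m\gamma}$. Since $A$ is bounded, the assertion follows. □

We do not claim that the exponent $(1-\sqrt\theta)/2$ is optimal.

## 5. Special cases

### 5.1. Convex programs

Theorems 3.1 and 4.1 with $T=\partial f$ give the following result.

**Corollary 5.1.** *Let $f:R^n\to R$ be convex, and let $E\subseteq B$ satisfy $\dim_PE\le d$, where $d>0$ and $(k-1)d<k$. For almost every $y$, the function $f+\langle y,\cdot\rangle$ has a unique minimizer on $K(b)$ for every $b\in E$, and this minimizer is continuous on $E$. If $E$ is compact with covering exponent $d$, it is Hölder continuous on $E$ for almost every $y$.*

For $f=0$ this is a statement about an arbitrary convex body: almost every linear functional exposes a single point of each of the parallel sections indexed by $E$.

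### 5.2. Traffic network problems

We use the model of [1, Section 5.2] with exact demands that do not depend on the flow. The network has $l$ origin-destination (O/D) pairs and $n$ paths, and $\phi$ is the incidence matrix of pairs and paths. Path flows lie in the box
$$A=\{F\in R^n\mid\gamma_s\le F_s\le\Gamma_s,\ s=1,\dots,n\}.$$
The demand is $\rho:\Lambda\to\phi A$, where $\Lambda=[0,1]^j$. The path costs are $T(F)+y$, with $T$ as in Section 1 and $y$ a vector of tolls. The equilibrium set is $S(\rho(\lambda),y)$, with $C$ as in Section 1(b), so that $k=l$ and $B=\phi A$.

**Theorem 5.1.** (i) *Let $T$ be paramonotone, and assume one of the following:*

(a) *$l\le2$ and $\rho$ is continuous;*

(b) *$j=1$ and $\rho$ is Hölder with an exponent $\alpha>1-1/l$;*

(c) *$j=2$ and $\rho$ is of class $C^{1,1}$.*

*Then, for almost every toll, the equilibrium is unique for every $\lambda\in\Lambda$ and continuous in $\lambda$. If, in case* (b)*, $T$ is also angle-bounded, then for almost every toll the equilibrium is Hölder continuous in $\lambda$.*

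(ii) *Let $l\ge3$, and fix one of the following classes of demands:*

(a′) *$j=1$ and $\rho$ is Hölder with a given exponent $0<\alpha<1-1/l$;*

(b′) *$j=2$ and $\rho$ is of class $C^{1,\alpha}$, with a given $0<\alpha<1$;*

(c′) *$j\ge3$ and $\rho$ is affine.*

*Then there are a network with $l$ O/D pairs, a demand in this class and a cost $T$ such that, for every sufficiently small toll, the equilibrium set fails to be lsc at some $\lambda$. The cost is positive, single-valued and continuous, and is the gradient of a convex function.*

The proof is given after a lemma and two examples. The examples are digit constructions in the tradition of Whitney [18].

We use a theorem of Azagra and Mudarra [2]. Let $f$ be a real function and $w$ a continuous vector field on a compact subset of a Euclidean space. Suppose that $f(z')\ge f(z)+\langle w(z),z'-z\rangle$ for all $z,z'$ in the set, with equality only if $w(z)=w(z')$. Then $f$ has a convex $C^1$ extension to the whole space, with gradient $w$ on the set.

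**Lemma 5.1.** *Let $\Omega$ be a compact metric space. Let $b:\Omega\to[0,1]^l$, $\pi:\Omega\to R^l$ and $V,g:\Omega\to R$ be continuous. Assume that, for $\omega\ne\omega'$,*
$$D(\omega,\omega'):=V(\omega')-V(\omega)-\langle\pi(\omega),b(\omega')-b(\omega)\rangle>|g(\omega)-g(\omega')|.\tag{5.1}$$
*Then there is a network with $l$ O/D pairs, paths $0,1,\dots,l$ and a cost as in Theorem 5.1*(ii)*, with the following property at each demand $\mathbf 1+b(\omega)$. If $y_1-y_0=g(\omega)$, every $F_0\in[0,1]$ occurs in an equilibrium. Otherwise every equilibrium has $F_0\in\{0,1\}$.*

*Proof.* Adding (5.1) to its symmetric version shows that $b$ is injective. On $b(\Omega)\times[0,1]$ put
$$f(b(\omega),x)=V(\omega)+xg(\omega),\qquad w(b(\omega),x)=(\pi(\omega),g(\omega)).$$
For $z=(b(\omega),x)$ and $z'=(b(\omega'),x')$,
$$f(z')-f(z)-\langle w(z),z'-z\rangle=D(\omega,\omega')+x'\big(g(\omega')-g(\omega)\big).$$
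This is positive for $\omega\ne\omega'$ and zero for $\omega=\omega'$. So $f$ has a convex $C^1$ extension with gradient $w$.

Let paths $0$ and $1$ join the first pair, and let path $i$ join pair $i$ for $i\ge2$. Take $A=[0,1]\times[0,2]^l$. Let $T$ be the gradient of
$$f(\phi F-\mathbf 1,F_0)+c\sum_sF_s,$$
with $c$ so large that $T>0$ on $A$. At the demand $\mathbf 1+b(\omega)$, the feasible flows are parametrized by $F_0\in[0,1]$, and $T_0-T_1=g(\omega)$ on all of them. The assertion follows. □

Both examples use the following Cantor sets. For a sequence $a=(a_i)_{i\ge1}$ with digits in $\{0,\dots,M-1\}$, and for $r\le1/(4M)$, put
$$c_r(a)=4\sum_{i\ge1}a_ir^i\in[0,1].$$
A *block of level $i$* is the convex hull of the points with given first $i$ digits. Its length is at most $r^i$. Inside a block of level $i-1$, the blocks of level $i$ are ordered by their last digit and separated by gaps of length at least $3r^i$.

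Given also $s\le1/(4M)$, define $\psi(c_r(a))=c_s(a)$ and extend $\psi$ affinely over the gaps. Then $\psi$ is continuous and nondecreasing. If $a$ and $a'$ first differ at index $i$, there is a gap between $c_r(a)$ and $c_r(a')$, of length at least $3r^i$, on which $\psi$ rises by at least $3s^i$. Hence
$$\int_{c_r(a)}^{c_r(a')}\big(\psi(u)-c_s(a)\big)\,du\ge\tfrac92(rs)^i.\tag{5.2}$$

**Example 5.1.** Let $0<d<l$ and let $M$ be large. Put
$$r=M^{-l/d},\qquad s=1/(4M),\qquad\tau=\min\{rs,M^{-l}\}.$$
Let $\Omega$ consist of the $l$-tuples $\omega=(a^1,\dots,a^l)$ of digit sequences. Encode their $i$-th digits by one integer $\omega_i\in\{0,\dots,M^l-1\}$. Define
$$b_h=c_r(a^h),\qquad\pi_h=c_s(a^h),\qquad V=\sum_{h=1}^l\int_0^{b_h}\psi,\qquad g=M^{-l}\sum_{i\ge1}\omega_i\tau^i.$$
If $\omega$ and $\omega'$ first differ at index $i$, then (5.2) gives $D(\omega,\omega')\ge\frac92(rs)^i$, while $|g(\omega)-g(\omega')|\le\tau^i$. So Lemma 5.1 applies.

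The demand set $E=\mathbf 1+b(\Omega)$ is self-similar of dimension $d$, and
$$\mathcal N(E)=\{y\mid y_1-y_0\in g(\Omega)\}.$$
If $dl/(d+l)>1$, then $\tau=M^{-l}$ for large $M$, and $g(\Omega)$ is a nondegenerate interval. Otherwise $g(\Omega)$ is self-similar of dimension $l\log M/\log(1/(rs))$, which tends to $dl/(d+l)$ as $M\to\infty$. Thus, for $0<d<k$, the bound (3.6) cannot be lowered whenever it is at most $n$.

The next example places a similar set on a $C^{1,\alpha}$ surface. Part of each digit of $b_1$ is omitted from $\pi_1$. The third coordinate makes up for the resulting loss of monotonicity.

**Example 5.2.** Let $l=3$ and $0<\alpha<1$. Put
$$r=\frac1{1024M},\qquad s=\frac1{4M},\qquad q=\frac1{64M},\qquad\tau=rs=q^2=\frac1{4096M^2}.$$
Take $M$ so large that $r^{1+\alpha}/1024\ge\tau$.

Let $\Omega$ consist of the triples $\omega=(a^1,a^2,a^3)$ of sequences with digits less than $M$, $16M$ and $256$, respectively. There are exactly $1/\tau$ triples of digits. Encode the $i$-th one by $\omega_i\in\{0,\dots,1/\tau-1\}$. The sequence $\bar a=Ma^3+a^1$ has digits less than $256M$. Define
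$$b=\big(c_r(\bar a),\,c_q(a^2),\,c_{r^{1+\alpha}}(a^3)\big),\qquad\pi=\big(c_s(a^1),\,c_q(a^2),\,\tau^{-1}c_{1/1024}(a^3)\big),$$
and $g=\tau\sum_i\omega_i\tau^i$. Then $g(\Omega)=[0,\tau]$.

Each $\pi_h$ is a continuous function $\psi_h$ of $b_h$. Extend it affinely over the gaps and put $V=\sum_h\int_0^{b_h}\psi_h$. Then $D=D_1+D_2+D_3$, where
$$D_h=\int_{b_h(\omega)}^{b_h(\omega')}\big(\psi_h(u)-\pi_h(\omega)\big)\,du .$$
By (5.2), $D_2$ and $D_3$ are nonnegative, and $D_2\ge\frac92\tau^i$ if the sequences $a^2$ first differ at index $i$. Now suppose that the sequences $\bar a$ first differ at index $i$. There are two cases.

- *The digits $a^3_i$ differ.* Both values of $b_1$ lie in one block of level $i-1$, on which $\psi_1$ varies by at most $s^{i-1}$. So $D_1\ge-\tau^{i-1}$. On the other hand, (5.2) gives $D_3\ge\frac92\tau^{i-1}$.
- *The digits $a^3_i$ agree.* The blocks of level $i$ between the two values of $b_1$ are then ordered by $a^1_i$, and so are the ranges of $\psi_1$ on them. On each block, $\psi_1$ is least at the left end and greatest at the right end. Hence only the block containing $b_1(\omega)$ can contribute negatively to $D_1$, and it contributes at least $-\tau^i$. The adjacent gap contributes at least $\frac92\tau^i$.

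In both cases $D_1+D_3\ge\frac72\tau^i$. Consequently, if $\omega$ and $\omega'$ first differ at index $i$, then
$$D(\omega,\omega')\ge\tfrac72\tau^i>\tau^i\ge|g(\omega)-g(\omega')|.$$
So Lemma 5.1 applies.

Finally, $b_3$ is a function $\chi$ of $b_1$. If the sequences $\bar a$ first differ at index $i$, then $|b_1-b_1'|\ge3r^i$ and $|b_3-b_3'|\le r^{(1+\alpha)(i-1)}$. Thus $|\chi(u)-\chi(u')|\le c|u-u'|^{1+\alpha}$ on the Cantor set. Extend $\chi$ over each gap by the cubic with zero slopes at the ends, and by a constant to the right of the set. This gives a $C^{1,\alpha}$ function $\chi:[0,1]\to[0,1]$.

*Proof of Theorem 5.1.* (i) Cases (a) and (c) follow from Theorem 3.2 and Proposition 1.1(ii). In case (b), $\rho(\Lambda)$ is compact with covering exponent $d=1/\alpha$, and $(l-1)d<l$. So Theorems 3.1 and 4.1 apply.

(ii) For (a′), choose $d$ with $l/(l-1)<d<\min\{l,1/\alpha\}$ and use Example 5.1. Put $\lambda(\omega)=c_u((\omega_i)_i)$ with $u=1/(4M^l)$. If $\omega$ and $\omega'$ first differ at index $i$, then
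$$|\lambda(\omega)-\lambda(\omega')|\ge3u^i,\qquad|b(\omega)-b(\omega')|\le\sqrt l\,r^{i-1}.$$
For large $M$ we have $r\le u^\alpha$. So the mapping $\lambda(\omega)\mapsto\mathbf 1+b(\omega)$ is $\alpha$-Hölder. It extends coordinatewise to an $\alpha$-Hölder demand $\rho:[0,1]\to[1,2]^l$.

For (b′), use Example 5.2, adding zero coordinates if $l>3$. Take
$$\rho(\lambda)=\mathbf 1+(\lambda_1,\lambda_2,\chi(\lambda_1),0,\dots,0),\qquad\lambda(\omega)=(b_1(\omega),b_2(\omega)).$$
For (c′), use the same network with $\rho(\lambda)=\mathbf 1+(\lambda_1,\lambda_2,\lambda_3,0,\dots,0)$ and $\lambda(\omega)=(b_1(\omega),b_2(\omega),b_3(\omega),0,\dots,0)$.

In all three cases $\lambda(\cdot)$ is continuous, $\rho(\lambda(\omega))=\mathbf 1+b(\omega)$, and $g(\Omega)$ is a nondegenerate interval. Subtracting a constant from $g$ preserves (5.1), so we may assume that $0$ is an interior point of this interval.

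For every small toll there is then an $\omega$ with $g(\omega)=y_1-y_0$. Changing one digit of $\omega$ at an index tending to infinity produces points $\omega'\to\omega$ with $g(\omega')\ne g(\omega)$. By Lemma 5.1, there is an equilibrium with $F_0=1/2$ at $\lambda(\omega)$, while all equilibria at $\lambda(\omega')$ have $F_0\in\{0,1\}$. Hence the equilibrium set is not lsc at $\lambda(\omega)$. □

When tolls are charged on links, the equilibrium path flows need not be unique, but their set is still continuous.

**Corollary 5.2.** *Let $\Delta$ be the link-path incidence matrix, and let the path costs be $\Delta^\top(T(\Delta F)+y)$. Assume that the link cost $T$ is paramonotone and usc on $\Delta A$, with nonempty compact convex values. In each of the cases* (a)–(c) *of Theorem 5.1, for almost every link toll $y$, the set of equilibrium path flows is Hausdorff continuous on $\Lambda$.*

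*Proof.* Apply Theorems 3.1 and 3.2 to the polytope $C=\{(\phi F,\Delta F)\mid F\in A\}$. For almost every $y$, the link flow $x(\lambda)$ is unique and continuous. The equilibrium path flows form the set
$$\{F\in A\mid\phi F=\rho(\lambda),\ \Delta F=x(\lambda)\}.$$
This polytope is Lipschitz, in the Hausdorff distance, with respect to $(\rho(\lambda),x(\lambda))$ [17, 9.35]. □

**Remark 5.1.** The demands in [1] may depend on the flow, and Theorem 5.1(i) cannot extend to that case. Take one path, $A=[0,2]$, zero tolerance and
$$\rho(F,\lambda)=F-\tfrac12F\big((F-1)^2+\lambda\big),\qquad\lambda\in[0,1].$$
Whatever the cost and the toll, the equilibrium set is $\{0,1\}$ for $\lambda=0$ and $\{0\}$ for $\lambda>0$.

**Remark 5.2.** We have not decided the endpoint $\alpha=1-1/l$ for $j=1$ and $l\ge3$. The sharpness statements concern continuous or multivalued costs, and are not asserted for classes of smoother costs.

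## References

[1] L. Q. Anh and P. Q. Khanh, *Semicontinuity of the solution sets to parametric quasivariational inclusion problems with applications to traffic network problems*, preprint.

[2] D. Azagra and C. Mudarra, *Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$*, Proc. London Math. Soc., 114 (2017), pp. 133-158.

[3] A. Barbagallo, *Regularity results for time-dependent variational and quasi-variational inequalities and application to the calculation of dynamic traffic network*, Math. Models Methods Appl. Sci., 17 (2007), pp. 277-304.

[4] S. M. Bates, *Toward a precise smoothness hypothesis in Sard's theorem*, Proc. Amer. Math. Soc., 117 (1993), pp. 279-283.

[5] H. Brézis and F. E. Browder, *Nonlinear integral equations and systems of Hammerstein type*, Adv. Math., 18 (1975), pp. 115-147.

[6] R. Cominetti, V. Dose and M. Scarsini, *Monotonicity of equilibria in nonatomic congestion games*, arXiv:2308.00434.

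[7] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim., 26 (2016), pp. 513-534.

[8] G. Ewald, D. G. Larman and C. A. Rogers, *The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space*, Mathematika, 17 (1970), pp. 1-20.

[9] M. K. Fort, *Points of continuity of semi-continuous functions*, Publ. Math. Debrecen, 2 (1951), pp. 100-102.

[10] A. N. Iusem, *On some properties of paramonotone operators*, J. Convex Anal., 5 (1998), pp. 269-278.

[11] X. Jiang, C. He, M. Hong and S. Zhang, *On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem*, arXiv:2605.14409.

[12] D. G. Larman and C. A. Rogers, *Increasing paths on the one-skeleton of a convex body and the directions of line segments on the boundary of a convex body*, Proc. London Math. Soc., 23 (1971), pp. 683-698.

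[13] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, Cambridge, 1995.

[14] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., 29 (1962), pp. 341-346.

[15] D. Pavlica and L. Zajíček, *Morse-Sard theorem for d.c. functions and mappings on $R^2$*, Indiana Univ. Math. J., 55 (2006), pp. 1195-1207.

[16] D. Pavlica and L. Zajíček, *On the directions of segments and r-dimensional balls on a convex surface*, J. Convex Anal., 14 (2007), pp. 149-167.

[17] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[18] H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J., 1 (1935), pp. 514-517.

[19] R. W. Yeung and Z. Zhang, *On symmetrical multilevel diversity coding*, IEEE Trans. Inform. Theory, 45 (1999), pp. 609-621.

[20] E. H. Zarantonello, *Dense single-valuedness of monotone operators*, Israel J. Math., 15 (1973), pp. 158-166.
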